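# The Hidden Symmetry Groups of Three- and Four-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which groups can be the complete group of hidden symmetries on an open set of ReLU network parameters. We consider rational actions that preserve activation patterns wherever the output depends on them, and whose orbits are exactly the fibers within the open set, modulo rescaling. For three layers, the finite groups that occur are precisely the groups $(\mathbb Z/2)^r$. For four layers, every finite group and every compact connected Lie group occurs. Indeed, every polynomial map with rational coefficients is a local model for the realization map of some four-layer architecture. We also construct an open set of three-layer networks with a symmetry that cannot be expressed by radicals.

## 1 Introduction

The function computed by a ReLU network does not determine its weights. Neurons can always be permuted and rescaled. On parameter sets of positive measure there are further coincidences, known as hidden symmetries (Grigsby et al., 2023).

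Gegenfurtner et al. (2026) describe these coincidences for generic three-layer networks whose first layer is no wider than the input. They isolate a mechanism called *hiding*, in which a first-layer hyperplane lies where the entire second layer is inactive. A hidden hyperplane can be translated. If the second layer has a single neuron, a group $(\mathbb Z/2)^{n_1-1}$ also acts linearly on the first layer. In their setting at most one hyperplane can be hidden.

Hiding therefore creates groups that are not built into the architecture, and we ask which ones it can create. Can the symmetry group be cyclic of order three, or an exceptional Lie group? Is every symmetry at least given by a formula? We want answers that hold on open sets of fully connected networks, so a construction may not rely on a weight being exactly zero or on two weights being equal.

### 1.1 Our Contributions

We study *silent symmetry groups* (Definition 1). Like the translation of a hidden hyperplane, they change the weights without changing the role of any neuron.

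1. **Finite groups for three layers:** A finite group is a silent symmetry group of some three-layer architecture if and only if it is an elementary abelian $2$-group (Theorem 3).
2. **Symmetries without formulas:** On an open set of three-layer networks, the only nontrivial symmetry is an analytic involution whose evaluation requires solving a general quintic (Theorem 4).
3. **Universality for four layers:** Any polynomial map over $\mathbb Q$ describes functional equivalence on an open set of four-layer networks, after a birational change of coordinates (Theorem 5).
4. **Arbitrary groups for four layers:** Every finite group and every compact connected Lie group is a silent symmetry group of a four-layer architecture (Corollary 6).

### 1.2 Related Work

The symmetries of shallow ReLU networks are classified by Petzka et al. (2020) and Ramakrishnan (2026). For deep networks, Rolnick and Kording (2020) and Phuong and Lampert (2020) recover weights from intersections of bent hyperplanes, a technique that we reuse. Grillo and Montúfar (2026) construct open sets of identifiable parameters, as well as open sets of minimal parameters with positive-dimensional fibers. The closest work is Gegenfurtner et al. (2026). Our constructions extend their idea of compensating the motion of a hidden hyperplane in the next layer.

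Zhang and Bölcskei (2026) generate all ReLU equivalences by rewriting rules that may change the architecture. Zhao et al. (2025) discuss when a group of symmetries is complete, and Zhao et al. (2026) find nonlinear actions that preserve outputs on a finite batch. Our actions preserve the whole function and the architecture. The polynomial map that lists the affine pieces of a network is studied by Alexandr and Montúfar (2025) and Finkel et al. (2026). To our knowledge, the question of which groups occur has not been considered.

Universality theorems in the tradition of Mnëv (1988) realize prescribed solution sets for specially chosen data. Bertschinger et al. (2023) prove an algebraic version for network training. We instead realize an entire map, with all weights free to vary.

Two algebraic ideas are borrowed. Concealing a computation by multiplication with free matrices comes from the randomizing polynomials of Ishai and Kushilevitz (2000). The midpoint identity for quadratic maps comes from the standard proof of Wang's theorem on the quadratic Jacobian problem. See Bass et al. (1982), where a similar divide between degrees two and three appears.

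## 2 Preliminaries

**ReLU networks.** An architecture $(d,n_1,\dots,n_L,m)$ has $L$ fully connected hidden ReLU layers and an affine output layer, so it has $L+1$ layers. A parameter $\theta$ computes $f_\theta:\mathbb R^d\to\mathbb R^m$, and its *fiber* is $\{\eta: f_\eta=f_\theta\}$. Let $V$ be the space of affine functions on $\mathbb R^d$, of dimension $D=d+1$. First-layer preactivations are written $z_l\in V$. For a second-layer neuron $s$ and a set $J$ of first-layer neurons, put
$$y_s=\beta_s+\sum_l B_{sl}[z_l]_+,\qquad y_s^J=\beta_s+\sum_{l\in J}B_{sl}z_l\in V .$$
The output bias is $\gamma$. A neuron is *active* where its preactivation is positive. An input is *live* if some neuron of the last hidden layer is active there.

**Normalized parameters.** Fix an open orthant of parameter space. For each hidden neuron choose one outgoing weight; in the first layer we may choose the bias instead. Rescaling from the last hidden layer backwards makes the chosen entries $\pm1$ in exactly one way. The other entries are coordinates on the quotient by rescaling, which we call a *normalized orthant*. Different choices are related by monomial maps, so they define the same rational functions.

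**Symmetry groups.** Two parameters are *silently equivalent* if they have the same function, the same live inputs, and the same active neurons at every live input.

**Definition 1.** A group $G$ is a *silent symmetry group* of an architecture if it acts faithfully on a nonempty open subset $U$ of a normalized orthant so that:

1. each $\sigma\in G$ acts by a rational map without poles on $U$;
2. for $\theta,\eta\in U$, we have $f_\theta=f_\eta$ if and only if $\eta\in G\theta$;
3. $\theta$ and $\sigma\theta$ are always silently equivalent.

Each condition excludes a trivial answer. Without (1), any group of order $N$ could permute $N$ disjoint sheets of equivalent parameters. Without (2), any compact linear group could act on the weights of dead neurons. Without (3), any finite group could act by relabeling neurons. The translations of Gegenfurtner et al. (2026) are silent, while their sign flips are not.

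**Regular parameters.** Call $\theta$ *regular* if it has no zero entry and, for every $J$, any two or three of the functions $z_l$, $y_s^J$ that have a common zero have linearly independent gradients. A parameter without zero entries becomes regular after an arbitrarily small change of its biases. Indeed, a relation among gradients produces a constant function. This constant is a nonzero linear form in the biases, and it rules out a common zero unless it vanishes.

## 3 Confining the Live Inputs

Our networks have scalar output, and their live inputs lie near the vertices of a simplex. A hyperplane that avoids these small regions is hidden. An affine function can take arbitrary values at the vertices, so we can prescribe where each neuron is active.

We call the neurons of the last hidden layer *readers*. Let $\mathcal S$ be a set of $D$ *sites*. Each site $p$ has a reader $k(p)$ and a *side* $a(p)\in\{1,2\}$. For every reader and side, five of the corresponding sites are designated as *hubs* and ordered cyclically. Identify $\mathbb R^d$ with $\{x\in\mathbb R^{\mathcal S}:\sum_px_p=1\}$, and the sites with the vertices of the standard simplex $\Delta$.

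We use two kinds of *auxiliary* affine functions.

- The *cap* $\kappa_p$ has side $a(p)$ and equals $1$ at $p$. It vanishes at the other hubs of that side, except for the two successors of $p$ when $p$ is a hub. It equals $-1$ at all remaining sites.
- For each side $a$ and each $p\in\mathcal S$, the *wall* $\omega_{a,p}=-x_p-\delta S_a$ has side $a$. Here $\delta>0$ and $S_a=\sum_{a(q)\ne a}x_q$.

An auxiliary function of side $a$ has two properties:

- **(A1)** It is negative at every site of the other side.
- **(A2)** For every reader, it vanishes at two or more of that reader's hubs on side $a$.

For $C>0$, define
$$\Gamma_k=-1+\sum_{k(p)=k}[\kappa_p]_+-C\sum_{a,p}[\omega_{a,p}]_+ .$$

**Lemma 2.** *There are $C,\delta>0$ with the following property. Consider a network with output weights $1$, whose readers have preactivations $g_k=\epsilon+\Gamma_k$ and whose earlier layers do not depend on $\epsilon$. For small $\epsilon>0$, let $\theta_0$ be its parameter. There are a neighborhood $\Omega$ of $\theta_0$ and closed balls $O'_p\subset O_p$ centered at the sites, with the $O_p$ disjoint, such that for all $\theta\in\Omega$:*

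1. *$g_k<0$ outside $\bigcup_{k(p)=k}O_p$, and $g_{k(p)}>0$ on $O'_p$;*
2. *if a preactivation in an earlier layer is nonzero at $p$ under $\theta_0$, then under $\theta$ it has that sign throughout $O_p$.*

The proof is in Appendix A. The hubs will expose the weights that we want to fix. Each other site will expose one prescribed combination of the remaining weights.

## 4 Three-Layer Symmetry Groups

**Theorem 3.** *A finite group is a silent symmetry group of some three-layer architecture if and only if it is isomorphic to $(\mathbb Z/2)^r$ for some $r\ge0$. Each of these groups occurs for an architecture $(d,n_1,2,1)$.*

*Proof sketch.* With the output weights fixed, the affine pieces form a quadratic map $Q$ of the parameters. Hence $Q(\mu+\nu)-Q(\mu-\nu)$ is linear in $\nu$. Rotating $\nu$ to $-\nu$ through complex scalars shows that every irreducible component of the relation $Q(\theta)=Q(\eta)$ is symmetric. The graph of a group element is such a component, so the element is its own inverse.

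For the converse, we hide $n$ hyperplanes and constrain them to move with one common scalar $t$. One further site imposes an equation of degree $n$ on $t$, of which $t=0$ is a root. For $n=2$, passing to the other root is a rational involution. ∎

Taking $n=6$ shows that explicit formulas of the kind available in the bottleneck case do not exist for wider networks.

**Theorem 4.** *There are an architecture $(d,n_1,2,1)$, a connected open set $U$ of normalized parameters, and an analytic involution $\iota$ of $U$ such that the fiber of each $\theta\in U$ meets $U$ in $\{\theta,\iota\theta\}$. The coordinates of $\iota$ are algebraic functions, but no radical extension of the field $\mathbb C(\theta)$ of rational functions contains them all.*

Both theorems are proved in Appendix B.

## 5 Four-Layer Symmetry Groups

One more layer removes the restriction in Theorem 3.

**Theorem 5.** *Let $P:\mathbb R^n\to\mathbb R^r$ be a polynomial map with rational coefficients. There are an architecture $(d,n_1,n_2,n_3,1)$, a nonempty open set $U$ of normalized parameters, and a bijection*
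$$(\xi,\chi):U\to X\times Y$$
*onto a product of Euclidean open sets with $0\in X\subseteq\mathbb R^n$, such that for all $\theta,\eta\in U$,*
$$f_\theta=f_\eta\iff P(\xi(\theta))=P(\xi(\eta))\ \text{ and }\ \chi(\theta)=\chi(\eta).$$
*The bijection and its inverse are rational and have no poles. Parameters in $U$ with the same function are silently equivalent, and no two points of $U$ differ by a permutation of neurons.*

*Proof sketch.* We encode $P$ in a matrix product $RL(\lambda)Z$, where $L$ is affine in $\lambda$ and the factors $R,Z$ conceal everything about $\xi$ except $P(\xi)$. We store $Z$ in two hidden first-layer neurons, $\lambda$ in the second layer, and $R$ in the third. The sites are arranged so that the function reveals the entries of the product without revealing their summands. Every other weight is either fixed by the function or makes a uniquely determined compensating move. The full proof is in Appendix C. ∎

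**Corollary 6.** *Let $G$ be a finite group or a compact connected Lie group. Then $G$ is a silent symmetry group of a four-layer architecture with scalar output. Almost every orbit in $U$ is free, and every orbit is open and closed in its fiber in the normalized orthant.*

*Proof.* The group $G$ is the Zariski dense group of real points of an algebraic subgroup of some $\mathrm{GL}_N$ defined over $\mathbb Q$. For finite $G$, use permutation matrices. For connected $G$, take the split reductive group with the same root datum and twist it over $\mathbb Q(i)$ by the Chevalley involution.

Let $G$ act on real $N\times N$ matrices by left multiplication. Its invariant polynomials are spanned by those with rational coefficients. The invariants of a compact linear group are finitely generated and separate orbits (Onishchik and Vinberg, 1990, Chapter 3, §4). Hence the orbits are the fibers of a polynomial map $P$ over $\mathbb Q$.

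Apply Theorem 5, shrink $X$ to an invariant ball, and let $G$ act on the factor $X$. The action is free on invertible matrices. Each orbit is compact and equals the intersection of its fiber with the open set $U$. ∎

For example, there is an open set of networks for which, modulo rescaling, the connected component of the fiber is a copy of the compact group $E_8$.

## 6 Conclusion, Limitations, and Outlook

Hiding can produce any finite or compact connected Lie group as a silent symmetry group. For finite groups, four layers always suffice, and three suffice exactly when every element is its own inverse.

Our results describe fibers within an open set $U$. We do not exclude further components outside $U$. The input dimension and the widths grow with the group, and we give no lower bound on the volume of $U$. The obstruction in Theorem 3 concerns finite groups and silent actions only.

It remains open which compact connected groups occur with three layers, and whether Corollary 6 holds in a fixed input dimension.

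## A Confining the Live Inputs

*Proof of Lemma 2.* Use the $\ell^1$ norm. Let $d_k(x)$ be the distance from $x$ to the sites of reader $k$, and let $G_k=-1+\sum_{k(p)=k}[\kappa_p]_+$.

On $\Delta$ we have $[\kappa_p]_+\le x_p$, so $G_k\le0$. For distinct sites $p,q$ of one reader, at least one of $\kappa_p(q)$ and $\kappa_q(p)$ equals $-1$. If $\kappa_p(q)=-1$ and $x_p,x_q>0$, then $[\kappa_p(x)]_+<x_p$. Thus the zeros of $G_k$ in $\Delta$ are exactly the sites of $k$. Since $G_k$ is piecewise linear, there is $c>0$ with $G_k+2c\,d_k\le0$ on $\Delta$ for all $k$.

For arbitrary $x$, put $\pi(x)=\sum_p[-x_p]_+$. The point $[x]_+/(1+\pi(x))$ lies in $\Delta$ and is within distance $2\pi(x)$ of $x$. By Lipschitz continuity, $G_k+2c\,d_k\le C\pi$ on $\mathbb R^d$ for some $C>0$.

Let $a$ be the side of a site of $k$ nearest to $x$. Since $S_a$ vanishes at that site, $|S_a(x)|\le d_k(x)$. Dropping the walls of the other side and taking $\delta=c/(CD)$ gives
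$$\Gamma_k(x)\le G_k(x)-C\pi(x)+CD\delta\,d_k(x)\le-c\,d_k(x).$$
All walls are nonpositive at all sites, so $\Gamma_k$ vanishes at the sites of $k$.

Choose a common radius $\varrho$ for the balls $O_p$ so that they are disjoint and (2) holds at $\theta_0$. Take $\epsilon\le c\varrho/2$. Outside the balls of reader $k$ we then have $g_k\le -c'(1+\|x\|)$ for some $c'>0$. Also $g_{k(p)}>0$ on a smaller ball $O'_p$. As $\theta\to\theta_0$, every preactivation changes by $o(1)(1+\|x\|)$, uniformly in $x$. Both statements therefore persist near $\theta_0$. ∎

## B Three-Layer Symmetry Groups

### B.1 The Obstruction

*Proof of necessity in Theorem 3.* Let a finite group $G$ act on $U$ as in Definition 1. Let $c_s\in\mathbb R^m$ be the output weights of second-layer neuron $s$. Normalize the first entry of each $c_s$ and the first-layer biases, so that $U\subseteq\mathbb R^N$. On inputs whose active neurons are $I$ in the second layer and $J$ in the first, the network equals
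$$Q_{I,J}(\theta)=\gamma+\sum_{s\in I}c_s\,y_s^J .$$
The set of patterns $(I,J)$ that occur on open sets of inputs depends semialgebraically on $\theta$. It therefore has a constant value $\mathcal P$ on some ball $U'\subseteq U$. Let $Q=(Q_{I,J})_{(I,J)\in\mathcal P}$, a polynomial map of $\theta$. Silence gives $Q\circ\sigma=Q$ on $U'$ for every $\sigma\in G$.

**The differential of $Q$ is generically injective.** Otherwise the constant rank theorem gives a nonconstant path $\theta(t)$ in $U'$ along which $Q$ is constant. For each $x$, the value $f_{\theta(t)}(x)$ is continuous in $t$ and belongs to the finite set $\{Q_{I,J}(\theta(0))(x):(I,J)\in\mathcal P\}$. It is therefore constant. This produces an infinite fiber in $U$, a contradiction.

**The group fixes the output weights on $U'$.** By injectivity, each $s$ is active in some pattern of $\mathcal P$, since otherwise $\beta_s$ would not occur in $Q$. It is also inactive in some pattern, since otherwise a change of $\beta_s$ could be absorbed by $\gamma$. For a regular parameter in $U'$, there are thus adjacent regions across which $s$ switches, and by regularity no other neuron switches there.

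Hence $c_sy_s^J$ is a difference of two components of $Q$, for some $J$ such that $y_s^J\neq0$ throughout $U'$. This product is invariant under $G$. Its first entry is $\pm y_s^J$, so $c_s$ is invariant too.

**Every element is its own inverse.** Write $c=(c_s)_s$ and consider
$$W=\{(\theta,\eta)\in\mathbb C^{2N}: c(\theta)=c(\eta),\ Q(\theta)=Q(\eta)\}.$$
For fixed $c$, the map $Q$ has degree at most two. In the coordinates $(\theta,\eta)=(\mu+\nu,\mu-\nu)$, the equations of $W$ therefore say that the $c$-coordinates of $\nu$ vanish and that $dQ_\mu(\nu)=0$. So $\mathbb C^*$ acts on $W$ by scaling $\nu$. Being connected, it preserves each irreducible component. The scalar $-1$ exchanges $\theta$ and $\eta$, so every component is symmetric.

The Zariski closure $W_\sigma$ of the graph of $\sigma$ is irreducible of dimension $N$ and lies in $W$. Since $\sigma U'$ is open, we can choose $\theta\in U'$ with $dQ_{\sigma\theta}$ injective. The tangent space of $W$ at $(\theta,\sigma\theta)$ then has dimension at most $N$, so $W_\sigma$ is a component.

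By symmetry $W_\sigma=W_{\sigma^{-1}}$, and by faithfulness $\sigma^2=1$. A finite group in which this holds for all elements is isomorphic to $(\mathbb Z/2)^r$. ∎

### B.2 Networks that Answer Queries

Take two readers $0,1$ and a set of *hidden* first-layer neurons with preactivations $v_i$. A *query* $q=(k,I)$ consists of a reader and a set of hidden neurons. It has its own set $E_q$ of first-layer *mask neurons*. The sites are the twenty hubs and the queries, with $(k,I)$ assigned to reader $k$ and side $1$.

The first layer of $\theta_0$ consists of the auxiliary functions and the following neurons.

- Hidden neuron $i$ equals $1$ at the queries with $i\in I$, and $-1$ at all other sites.
- A mask neuron of $q=(k,I)$ equals $1$ at $q$, vanishes at the hubs of reader $1-k$, and equals $-1$ at all other sites.

The readers compute $\epsilon+\Gamma_k$, so hidden and mask neurons have outgoing weights zero. Shrink $\Omega$ so that each hyperplane passing through a hub $h$ under $\theta_0$ continues to meet the interior of $O'_h$.

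Normalize the output weights, the weights $B_{0i}$ of hidden neurons, and the biases of all other first-layer neurons. The *answer* to $q=(k,I)$ is
$$\sum_{i\in I}B_{ki}v_i+\sum_{l\in E_q}B_{kl}z_l\in V .$$
The coefficients $B_{kl}$ in the second sum are called *mask weights*.

**Lemma 7.** *Near any regular $\theta_1\in\Omega$, two normalized parameters have the same function if and only if they have the same answers and differ only in the $v_i$, the $B_{1i}$, and the mask weights. In that case they are silently equivalent.*

*Proof.* The value outside the balls is $\gamma$. Suppose that $z_l$ vanishes under $\theta_0$ at a hub $h$ of reader $k$. The hyperplanes of $\theta_1$ are distinct, so $O'_h$ contains two small balls whose activation patterns differ only in $l$. These patterns persist near $\theta_1$. The two affine pieces differ by $B_{kl}z_l$, which determines both $B_{kl}$ and the normalized $z_l$.

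By (A2), this recovers each auxiliary neuron and both of its outgoing weights. It also recovers each mask neuron and its outgoing weight other than the mask weight. After subtracting these contributions, the hubs give the reader biases and the query sites give the answers.

Conversely, by Lemma 2 these data determine $g_{k(p)}$ and all activation states on each $O_p$, and no input outside these balls is live. ∎

### B.3 The Involutions

*Proof of Theorem 4 and of sufficiency in Theorem 3.* Fix $n\ge2$. Use hidden neurons $v_1,\dots,v_n$ with $B_{0i}=1$, and write $R_i=B_{1i}$. Take the following queries:

- $(0,\{i\})$ for $1\le i\le n$, each with one mask neuron;
- $(0,\{1,i\})$ for $2\le i\le n$, with $D-1$ mask neurons spanning $H_i\subset V$;
- $(1,\{1,\dots,n\})$, with $D-n-1$ mask neurons spanning $E\subset V$.

Take the first layer in general position, so that the mask neurons of each query are linearly independent. Let $e_1$ be the mask neuron of $(0,\{1\})$. For $i\geq2$, let $e_i$ be the multiple of the mask neuron of $(0,\{i\})$ for which $e_1+e_i\in H_i$. Note that $e_i\notin H_i$. With bars denoting images in $V/E\cong\mathbb R^{n+1}$, define $\Psi_\theta$ by
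$$\det\Big(\bar v_1+t\bar e_1,\ \dots,\ \bar v_n+t\bar e_n,\ \sum_iR_i\bar v_i\Big)=t\,\Psi_\theta(t).$$
We compute this determinant in $V$ by appending the mask neurons that span $E$. Then $\Psi_\theta$ has degree at most $n-1$, and its coefficients are rational in $\theta$.

**The fibers.** We apply Lemma 7. The answers of reader $0$ can be kept fixed exactly when $v_i$ is replaced by $v_i+te_i$ for a single $t$ common to all $i$. For small $t$ the vectors $\bar v_i+t\bar e_i$ are independent, so the last answer can be kept fixed exactly when $t\Psi_\theta(t)=0$. The new $R_i$ and mask weights are then unique, and Cramer's rule expresses them rationally in $(\theta,t)$. Thus nearby points of the fiber correspond to small roots of $t\Psi_\theta(t)$.

**The polynomial is general.** The $n$ coefficients of $\Psi_\theta$ are linear forms in $R$. Let $b_0,\dots,b_n$ be a basis of $V/E$, and specialize to $\bar v_i=b_i$ and $\bar e_i=-b_{i-1}$. This is possible because $H_i$ can be chosen to contain $e_1+e_i$ but not $e_1$. Then $\Psi_\theta(t)$ is a nonzero constant multiple of $\sum_iR_it^{i-1}$. The $n$ forms are therefore linearly independent for a general first layer.

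Consequently the coefficients can replace $R$ as free generators of $\mathbb C(\theta)$. So $\Psi_\theta$ is irreducible over this field, with Galois group $S_{n-1}$.

**The involution.** Expanding the determinant gives
$$\Psi_\theta(0)=-\sum_iR_i\det(\bar v_1,\dots,\bar v_n,\bar e_i),$$
and in general position all $n$ determinants here are nonzero. We can thus choose $R$ with no zero entry so that $\Psi_\theta(0)=0\ne\Psi_\theta'(0)$. These conditions are unchanged when all $v_i$ are scaled by a common factor. Giving neuron $i$ the outgoing weights $\epsilon'(1,R_i)$, with $\epsilon'>0$ small, therefore realizes them at a regular $\theta_1\in\Omega$.

Near $\theta_1$, the polynomial $\Psi_\theta$ has exactly one small root $t(\theta)$. It is analytic in $\theta$ and not identically zero. Let $\iota\theta$ be the corresponding parameter. Then $\iota\theta_1=\theta_1$, and the local fiber of $\theta$ is $\{\theta,\iota\theta\}$. It follows that $\iota^2=\mathrm{id}$ near $\theta_1$. Let $U$ be a small connected invariant neighborhood.

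For $n=6$, the root $t(\theta)$ lies in no radical extension of $\mathbb C(\theta)$, because $S_5$ is not solvable. It can be recovered rationally from $v_1(\iota\theta)-v_1(\theta)=t(\theta)e_1$. This proves Theorem 4.

For $n=2$, the polynomial $\Psi_\theta$ is linear, so $\iota$ is rational. Use $r$ disjoint copies of the hidden neurons and queries, with the same two readers. Each of the resulting involutions changes only the entries of its own copy and does not depend on the entries changed by the others. They generate $(\mathbb Z/2)^r$. By Lemma 7, this action satisfies Definition 1 on an invariant neighborhood of $\theta_1$. ∎

## C Four-Layer Symmetry Groups

### C.1 Networks that Answer Queries

A *scheme* consists of the following finite data.

- A set of readers, containing $0,1,2,3$.
- A set of second-layer *core* neurons.
- Disjoint *blocks* of first-layer neurons. Two blocks are single *hidden* neurons $u,v$, and the others are *visible*. The visible blocks include $F_j^a$ for $j\in\{u,v\}$ and $a\in\{1,2\}$, each with $d$ neurons.
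- A list of *queries* $(k,I,J)$, where $k$ is a reader, $I$ is a set of core neurons and $J$ is a set of blocks. Each query has a side $a$ such that
$$j\in J\iff F_j^a\in J\qquad(j=u,v).\tag{1}$$

The sites are the hubs and the queries. Thus $D$ depends only on the numbers of readers and queries, and block sizes may depend on $D$.

**The network.** The first layer contains the blocks and $2D$ *base* neurons. The second layer contains the core neurons and one neuron for each auxiliary function. The readers have preactivations $g_k=b_k+\sum_sA_{ks}[y_s]_+$. Define $\theta_0$ as follows.

- The base neurons are $\pm\phi_p$ for $p\in\mathcal S$, where $\phi_p=x_p+\sum_{q\text{ a query}}x_q$. The $\phi_p$ form a basis of $V$. Each is positive at all queries and nonzero at no more than one hub.
- At a query $(k,I,J)$, a block neuron equals $1$ if its block is in $J$, and $-1$ otherwise.
- At the hubs of side $a$, block neurons equal $-1$, with three exceptions. The neurons of $\{u\}\cup F_u^a$ equal $1$ at the hubs of reader $1$. Those of $\{v\}\cup F_v^a$ equal $1$ at the hubs of reader $2$. The visible neurons outside $F_u^a\cup F_v^a$ vanish at the hubs of reader $3$.
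- A core neuron $i$ equals $1$ at the queries with $i\in I$, vanishes at the hubs of reader $0$, and equals $-1$ at all other sites.

All second-layer preactivations under $\theta_0$ are affine. They are computed from the base neurons alone, using $\phi_p=[\phi_p]_+-[-\phi_p]_+$. The readers compute $\epsilon+\Gamma_k$.

Normalize the output weights, the weights $A_{0s}$, and the biases of visible and base neurons. For a second-layer neuron $s$ and a block $K$, put $w_{sK}=\sum_{l\in K}B_{sl}z_l$. Let $\bar w_s=y_s^{J_0}$, where $J_0$ is the set of base neurons $+\phi_p$. The *answer* to $(k,I,J)$ is
$$\sum_{i\in I}A_{ki}\Big(\bar w_i+\sum_{K\in J}w_{iK}\Big)\in V .$$
The *hub data* are:

- $\gamma$, all $b_k$, all $\beta_s$, and all weights leaving base neurons;
- $z_l$ for every visible or base neuron $l$;
- for each auxiliary neuron $s$ of side $a$, all $A_{ks}$, all $B_{sl}$ with $l$ visible and outside $F_u^a\cup F_v^a$, and the two functions $w_{sj}+w_{sF_j^a}$ for $j=u,v$.

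None of these quantities depends on how $u$ and $v$ are normalized.

**Lemma 8.** *After shrinking $\Omega$, the following holds near any regular $\theta_1\in\Omega$. Two normalized parameters have the same function if and only if they have the same hub data and answers. In that case they are silently equivalent.*

*Proof.* **Crossings.** Suppose that $z_l$ and $y_s$ both vanish under $\theta_0$ at a hub $h$ of reader $k$. Consider the hubs of readers $1,2,3$ on the side opposite to $h$. Under $\theta_0$, the function $y_s$ is negative at all of them, whereas $z_l$ vanishes at one of them or takes both signs on them. So these two nonzero affine functions are not proportional. Hence $y_s$ takes both signs on $\{z_l=0\}\cap\operatorname{int}O'_h$. This condition is open, and we shrink $\Omega$ to preserve it for all such $l,s,h$.

Under $\theta_1$, the zeros of $y_s$ disconnect that convex set, so they contain a polyhedron of dimension $d-2$. By regularity, no other preactivation vanishes at a general point of this polyhedron. Near that point we have $y_s=y_s^J+B_{sl}[z_l]_+$ for some $J\not\ni l$, and $z_l,y_s^J$ have independent gradients. All four sign patterns of $(z_l,y_s)$ therefore occur on small balls, with the other activation states fixed. These patterns persist near $\theta_1$.

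Taking differences of the four affine pieces shows that $f_\theta$ determines
$$A_{ks}\,y_s^J\qquad\text{and}\qquad A_{ks}B_{sl}\,z_l .\tag{2}$$

**Recovering the data.** The value outside the balls is $\gamma$. By (A2) and the definition of $\theta_0$, each pair $l,s$ used below vanishes at a common hub of the stated reader. We apply (2) in this order.

1. For reader $0$ we have $A_{0s}=\pm1$, and $J$ consists of base neurons. We obtain all base neurons and their outgoing weights, and then all $\beta_s$.
2. For any reader $k$, a base neuron $l$ now gives $A_{ks}$ for every auxiliary $s$.
3. For reader $3$ and an auxiliary $s$ of side $a$, we obtain $z_l$ and $B_{sl}$ for visible $l\notin F_u^a\cup F_v^a$. The two sides together give every visible $z_l$.
4. For readers $1$ and $2$, subtracting the base part from $y_s^J$ gives $w_{sj}+w_{sF_j^a}$ for $j=u$ and $j=v$, respectively.

These quantities determine all auxiliary activations on each $O_p$. To see this, let $a=a(p)$. The auxiliary neurons of the other side are inactive by (A1). For each $j$, the neurons of $\{j\}\cup F_j^a$ are all active or all inactive on $O_p$, by (1) and the values chosen at the hubs. So they enter an auxiliary neuron of side $a$ only through $w_{sj}+w_{sF_j^a}$.

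On the ball around a hub, the core neurons are inactive unless the reader is $0$. In that case their contributions are determined by step 1. Subtracting all these contributions from $f_\theta$ gives $b_k$ at the hubs, and then the answers at the query sites.

**The converse.** The same discussion shows that the hub data and answers determine $g_{k(p)}$ and all activation states on $O_p$. No input outside the balls is live. ∎

### C.2 Encoding a Polynomial Map

Clear denominators so that $P$ has integer coefficients. Let $\mathcal M$ be the set of exponent vectors $\alpha\in\mathbb Z_{\geq0}^n$ with $|\alpha|\le\max(1,\deg P)$. Consider $N=2|\mathcal M|-1$ unknowns: $\psi_{v,\alpha}$ for $\alpha\in\mathcal M$, and $\psi_{u,\alpha}$ for $\alpha\in\mathcal M\setminus\{0\}$. For each $\alpha\ne0$, choose $i$ with $\alpha_i>0$, let $\alpha'$ be $\alpha$ with its $i$-th entry lowered by one, and impose
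$$\psi_{u,\alpha}-\lambda_0\psi_{v,\alpha}=0,\qquad \psi_{u,\alpha}-\lambda_i\psi_{v,\alpha'}=0 .\tag{3}$$
Let $L(\lambda)$ be the $(N-1)\times N$ matrix of this system, where $\lambda=(\lambda_0,\dots,\lambda_n)$.

For $\lambda_0\ne0$, put $\xi_i=\lambda_i/\lambda_0-1$. The kernel of $L(\lambda)$ is spanned by the vector $\psi(\lambda)$ with
$$\psi_{v,\alpha}=\prod_i(1+\xi_i)^{\alpha_i},\qquad \psi_{u,\alpha}=\lambda_0\psi_{v,\alpha}.$$
Hence there is an integer matrix $\Pi$, supported on the columns $(v,\alpha)$, such that $\Pi\psi(\lambda)=(1,P(\xi))$.

Let $R$ be an $(N-1)\times(N-1)$ matrix. Let $Z=[Z'\mid\zeta]$ be an $N\times N$ matrix with last column $\zeta$ and with rows indexed like $\psi$.

**Lemma 9.** *Restrict to the set where $\lambda_0\ne0$ and $R$, $Z$, $L(\lambda)Z'$ are invertible. Define $T,c,c_0$ by*
$$T=RL(\lambda)Z',\qquad \zeta=Z'c+c_0\psi(\lambda).$$
*Then $(Z',\lambda,R,\zeta)\mapsto(Z',\xi,\lambda_0,T,c,c_0)$ is a birational change of coordinates without poles in either direction. Given $Z'$ and $\lambda_0$, the tuples $(RL(\lambda)Z,\ \Pi\zeta)$ and $(T,c,c_0,P(\xi))$ determine each other.*

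*Proof.* Since $L(\lambda)Z'$ is invertible, the columns of $Z'$ and $\psi(\lambda)$ form a basis. So $c,c_0$ are well defined and rational. Since $Z$ is invertible, $c_0\ne0$. The inverse map is given by $\lambda_i=\lambda_0(1+\xi_i)$, by $R=T(L(\lambda)Z')^{-1}$, and by the formula for $\zeta$. The last claim follows from
$$RL(\lambda)Z=[T\mid Tc],\qquad \Pi\zeta=\Pi Z'c+c_0\,(1,P(\xi)),$$
because $T$ is invertible and $c_0\neq0$. ∎

### C.3 Proof of Theorem 5

**Storing the matrices.** For each position $t$ of the matrix $Z$, take a visible block with one neuron $e_t$. Add a block with one neuron $e_*$ and a block $E$ with $D-N^2$ neurons. We identify these neurons with their preactivations. In general position there is a unique linear form $\varepsilon_t$ on $V$ that vanishes on $E$ and on all $e_{t'}$ with $t'\neq t$, and satisfies $\varepsilon_t(e_*)=1$. If $t$ lies in a row $(j,\alpha)$, put
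$$Z_t=\varepsilon_t(z_j).$$
Let $M_j$ be the set of blocks $e_t$ for which $t$ lies in the last column and in a row of the form $(j,\alpha)$.

Take core neurons $\rho,\pi_u,\pi_v$, and further core neurons $0,\dots,n$ called *gates*. Normalize $u,v$ by the weights $B_{\pi_jj}$. We work in an orthant where $B_{\pi_jj}=1$ and $A_{0i}=1$ for all core neurons $i$. This is possible because these weights vanish at $\theta_0$.

Besides the readers $0,1,2,3$, take one reader $k$ for each entry of $R$. In the product $RL(\lambda)$, that entry multiplies one row of (3), and this row involves a single variable $\lambda_{i(k)}$. Put
$$\lambda_i=\frac{B_{iv}}{B_{iu}},\qquad R_k=\frac{A_{k,i(k)}\,B_{i(k),u}}{A_{k\rho}} .$$

**The sums to be revealed.** A *term* $\tau=(k,i,j,t)$, with $i$ a gate and $j\in\{u,v\}$, has the value
$$X_\tau=\frac{A_{ki}}{A_{k\rho}}\,B_{ij}\,\varepsilon_t(z_j).$$
Fix positions $t_u,t_v$ of $Z'$ in a $u$-row and a $v$-row, respectively. Consider the quantities
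$$B_{iu}Z_{t_u}\ \ (0\le i\le n),\qquad B_{0v}Z_{t_v},\qquad B_{0v}\,\Pi\zeta,\qquad RL(\lambda)Z .\tag{4}$$
Each scalar entry $\Sigma$ of (4) has the form $\sum_{\tau\in\Sigma^+}X_\tau-\sum_{\tau\in\Sigma^-}X_\tau$. For the first three kinds, use reader $0$ and write integer coefficients as repetitions. For the last kind, use (3) and the definitions of $R_k$ and $\lambda_i$.

We regard all occurrences of terms as distinct. For each term, add a visible block $K_\tau$ with $D$ neurons and a core neuron $\mu_\tau$. For each entry $\Sigma$, add a core neuron $\nu_\Sigma$.

**The queries.** Let $J_t$ consist of $e_*$, $E$, and all $e_{t'}$ with $t'\ne t$. The last column of the table designates certain $w_{iK}$ as *masks*. These are the weights that make the compensating moves. Throughout, $j\in\{u,v\}$.

| Type | One for each | Query | Masks |
|---|---|---|---|
| 1 | core $i$ and visible $K$ such that $w_{iK}$ is not a mask | $(0,\{i\},\{K\})$ | none |
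| 2 | reader $k\ne0$ and core $i$, except the pairs $(k,i(k))$ | $(k,\{i\},\emptyset)$ | none |
| 3 | $j$ and core $i$ other than $\pi_j$ and the gates | $(0,\{i\},\{j,F_j^2\})$ | $w_{ij}$, $w_{iF_j^2}$ |
| 4 | $j$ | $(0,\{\pi_j\},\{j,F_j^1\}\cup M_j)$ | $w_{\pi_jK}$ for $K\in M_j$ |
| 5a | term $\tau=(k,i,j,t)$ | $(k,\{i\},\{j,F_j^1,K_\tau\})$ | $w_{iK_\tau}$ |
| 5b | term $\tau$ | $(k,\{i,\rho\},\{F_j^1,K_\tau\})$ | $w_{\rho K_\tau}$ |
| 5c | term $\tau$ | $(0,\{\rho,\mu_\tau\},\{K_\tau\}\cup J_t)$ | $w_{\mu_\tau K}$ for $K\in J_t$ |
| 6 | entry $\Sigma$ and sign $\pm$ | $(0,\{\nu_\Sigma\}\cup\{\mu_\tau:\tau\in\Sigma^\pm\},\{e_*\})$ | $w_{\nu_\Sigma e_*}$ |

Give side $2$ to types 3 and 5b and to the type 1 queries with $K\in\{F_u^1,F_v^1\}$. Give side $1$ to all other queries. Then (1) holds. The number of queries does not depend on the block sizes. It exceeds $N^2$, since there is a type 1 query for $\rho$ and each $e_t$. Thus the scheme is well defined.

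**The base point.** The linear subspace on which $B_{iu}=B_{iv}$ for all gates contains $\theta_0$. After normalization, its points have $\xi=0$. Choose $\theta_1\in\Omega$ in this subspace so that:

- no entry is zero, and no two neurons of one layer have proportional incoming parameters;
- any $D$ first-layer preactivations are linearly independent;
- $\bar w_i\ne0$ for all core $i$, and $Z_{t_u},Z_{t_v}\ne0$;
- $R$, $Z$ and $L(\lambda)Z'$ are invertible.

These conditions hold at a general point of the subspace. For the last one, note that the entries of $R$ and $Z$ vary freely and that $L(\lambda)$ has full rank. A further small change of the biases makes $\theta_1$ regular, so Lemma 8 applies.

**Changing coordinates.** We now process the hub data and the answers in order. Each substitution below replaces some coordinates by an invertible affine function of them, with coefficients rational in the other coordinates. It is therefore birational, without poles in either direction near $\theta_1$.

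We declare certain coordinates *known*, and also call any function of them known. At every stage, the known coordinates and the data processed so far determine each other. The symbol $\equiv$ denotes equality up to a known summand.

*Hub data.* The neurons of $\{j\}\cup F_j^a$ form a basis of $V$. For an auxiliary $s$ of side $a$, replace its weights from these neurons by $w_{sj}+w_{sF_j^a}$. All hub data are now coordinates, and we declare them known. In particular, all $\bar w_i$ and $\varepsilon_t$ are known.

*Types 1 and 2.* The answers are $\bar w_i+w_{iK}$ and $A_{ki}\bar w_i$. Each block is linearly independent and $\bar w_i\neq0$. So the answers are equivalent to the weights from $K$ to $i$, and to $A_{ki}$, respectively. Declare these weights known. In particular, every $A_{k\rho}$ is known.

*Type 3.* The answer is $\equiv w_{ij}+w_{iF_j^2}$. It replaces the $D$ weights in this sum as known coordinates.

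*Type 4.* The answer is $\equiv z_j+\sum_{K\in M_j}w_{\pi_jK}$. It determines $z_j$ modulo the span of $M_j$. Together with the values $\varepsilon_t(z_j)$ for $e_t\in M_j$, it determines $z_j$ and these masks, and the correspondence is an affine bijection. Doing this for both $j$, we replace $z_u,z_v$ and the masks by the two answers and the column $\zeta$. Declare the answers known. Then $Z'$ is known, since $\varepsilon_t$ vanishes on $M_j$ whenever $t$ is not in the last column.

*Type 5.* Fix $\tau=(k,i,j,t)$ and put $\tilde w=\bar w_i+w_{iF_j^1}+w_{iK_\tau}$. The three answers satisfy
$$a_1=A_{ki}(B_{ij}z_j+\tilde w),\qquad a_2\equiv A_{ki}\tilde w+A_{k\rho}w_{\rho K_\tau},\qquad a_3\equiv w_{\rho K_\tau}+\sum_{K\in J_t}w_{\mu_\tau K}.$$
The neurons of $K_\tau$ form a basis of $V$, as do those of $J_t$. So these equations can be solved successively for the masks of 5a, 5b and 5c. Replace those masks by the known coordinates $a_1,a_2,a_3$.

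Dividing $a_2-a_1$ by the known number $A_{k\rho}$ gives
$$w_{\rho K_\tau}\equiv\frac{A_{ki}}{A_{k\rho}}B_{ij}z_j .$$
Applying $\varepsilon_t$ to $a_3$ then gives $B_{\mu_\tau e_*}\equiv-X_\tau$.

*Type 6.* By the last relation, the two answers for $\Sigma$ are
$$\equiv\Big(B_{\nu_\Sigma e_*}-\sum_{\tau\in\Sigma^\pm}X_\tau\Big)e_* .$$
Replace $B_{\nu_\Sigma e_*}$ by the bracket for the sign $+$, and declare it known. The other answer is then equivalent to the value of $\Sigma$.

**Conclusion.** Every entry of the parameter has now been accounted for. The coordinates not yet known are the gate weights $B_{iu},B_{iv}$, the weights $A_{k,i(k)}$, and $\zeta$. Replace them by $((B_{iu})_i,\lambda,R,\zeta)$.

By Lemma 8, two parameters near $\theta_1$ have the same function exactly when they agree in the known coordinates and in (4). The numbers $Z_{t_u},Z_{t_v}$ are known and nonzero, and $B_{0v}=\lambda_0B_{0u}\neq0$. So agreement in (4) is equivalent to agreement in
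$$(B_{iu})_i,\qquad\lambda_0,\qquad\Pi\zeta,\qquad RL(\lambda)Z .$$

Apply Lemma 9, and let $\chi$ consist of the known coordinates together with $(B_{iu})_i,\lambda_0,T,c,c_0$. Then $(\xi,\chi)$ is a birational coordinate system near $\theta_1$, without poles in either direction, and $\xi(\theta_1)=0$. Two parameters have the same function exactly when they agree in $P(\xi)$ and $\chi$, and then they are silently equivalent.

Let $U$ be the preimage of a small product neighborhood $X\times Y$. No nontrivial permutation of neurons fixes $\theta_1$ modulo rescaling, because no two neurons of a layer are proportional. For small enough $U$, no two of its points therefore differ by a permutation. ∎
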